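# Log-Concavity and the Limits of Set-Valued Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsibulsky, Nevo and Shalit (2025) showed that linear set-valued predictors carry a per-label recall guarantee over to unseen domains when the class-conditionals are Gaussian, with covariances shared up to scale. We determine how far this guarantee extends. We consider $k$ labels, $d$ features and a recall target of at least $3/4$, and assume that training domains are fully observed and that some linear predictor meets the target on all domains.

For log-concave class-conditionals and $d\ge2$, no finite number of domains suffices for learners with linear output, unless their sets contain nearly all labels. However, a vote of linear predictors meets the target on a $1-\epsilon$ fraction of domains after $O(kd/\epsilon)$ training domains, with expected set size within a constant factor of the best linear predictor's. The proof rests on a dimension-free voting inequality for halfspaces.

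This rate is optimal, and it does not extend to mixtures of two log-concave distributions. Suppose that $d\ge4$, that the linear benchmark has average set size at most 3, and that $s$ lies between a large constant and $k/300$. For such mixtures, as for arbitrary domains, sets of average size $s$ take $\Theta\big(\frac{kd}{\epsilon}\cdot\frac{\log k}{\log s}\big)$ domains when randomized predictors are allowed.

## 1 Introduction

A set-valued predictor can guard against distribution shift by returning several labels. Tsibulsky, Nevo and Shalit (2025), henceforth TNS, ask for small sets that reach a recall target for every label on most unseen domains.

Their theory has two sides. On unrestricted domains with $d\ge2$, linear predictors have infinite domain-level VC-dimension (their Theorem 3.6). On Gaussian domains with covariances shared up to scale, $O(k^2(d+\log k)/\epsilon^2)$ training domains suffice at constant confidence (their Theorem 3.7).

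Much lies between these statements. The first rules out uniform convergence, but not learning. The second uses a narrow model and does not control set size. We ask which domains admit the Gaussian rate, and what is paid in set size on those that do not.

Our contributions are as follows.

In **Section 3.1** we construct log-concave domains on which every learner with linear output fails, however many domains it sees.

In **Section 3.2** we show that voting removes this obstruction on all log-concave domains, with no loss of recall and no shared covariance.

In **Section 3.3** we prove matching upper and lower bounds over all learners, for $d\ge4$ and set sizes above a constant. A second log-concave component already makes the problem as hard as it is on arbitrary domains.

## 2 Set-Valued Learning Across Domains

### 2.1 Problem Setting

A domain $e$ is a distribution on $\mathbb R^d\times[k]$, with class-conditionals $P_{e,y}$. The learner receives $m$ independent domains from a distribution $D$. As in Section 3 of TNS, it sees each of these distributions in full, so our lower bounds also hold for finite samples.

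A *predictor* is a tuple of measurable functions $f_y:\mathbb R^d\to[0,1]$, where $f_y(x)$ is the probability of including $y$ in the set at $x$. It is *linear* if each $f_y$ is the indicator of a closed halfspace. We count $\emptyset$ and $\mathbb R^d$ as halfspaces, identify sets with their indicators, and write $P(f)=\int f\,dP$.

A domain is *log-concave* if all its class-conditionals are log-concave measures. These may be supported on affine subspaces.

### 2.2 Learning Objective

Fix $\gamma\in(0,1/4]$. A predictor $f$ *passes* $e$ if $P_{e,y}(f_y)\ge1-\gamma$ for every $y$. Let $\mu$ be the feature marginal averaged over $e\sim D$, and put
$$\operatorname{err}(f)=\Pr_{e\sim D}[f\text{ does not pass }e],\qquad \operatorname{size}(f)=\sum_y\mu(f_y).$$
A *benchmark* is a linear predictor $h^*$ with $\operatorname{err}(h^*)=0$. We always assume that one exists.

**Definition 2.1.** For a family $\mathcal E$ of domains, $m_{\mathcal E}(\epsilon,s)$ is the least $m$ for which some learner has the following guarantee. For every $D$ on $\mathcal E$ with a benchmark of size at most 3, it returns, with probability at least $2/3$, a predictor with $\operatorname{err}\le\epsilon$ and $\operatorname{size}\le s$.

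Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.3 Related Work

Apart from TNS, the closest work is by Dwork, Hu and Shao (2025). They characterize, up to logarithmic factors, the number of domains needed for binary classification. They allow a gap $\alpha$ between the benchmark's error and the target, and prove a tight $O(d\log(1/\alpha))$ bound on their domain shattering dimension. We allow no gap in recall and study the price in set size.

Gasparin and Ramdas (2024) show that a vote with threshold $\tau$ among sets of coverage $1-\gamma$ has coverage at least $1-\gamma/(1-\tau)$, and that a uniformly random threshold keeps coverage $1-\gamma$. Our Theorem 3.2 keeps coverage $1-\gamma$ with a fixed threshold, for halfspaces under log-concave measures. Its proof localizes near the boundary of one halfspace, in the spirit of Balcan and Long (2013).

The stability of bagging was studied by Soloff, Barber and Willett (2024). The leave-one-out argument in Lemma A.2 adapts those of Montasser (2026) and Hanneke and Shaeiri (2026) for adversarial robustness. For arbitrary domains we also use weighted majority (Littlestone and Warmuth, 1994) and the stable compression property of support vector machines (Bousquet et al., 2020).

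## 3 Generalization Bounds

### 3.1 Failure of Linear Predictors on Log-Concave Domains

**Theorem 3.1.** *Let $d,k\ge2$, $m\ge1$ and $0<\epsilon\le1/4$. For every learner that maps $m$ domains to a linear predictor $h$, there is a distribution on log-concave domains, with a benchmark of size at most $1+\epsilon$, such that with probability at least $1-\epsilon$,*
$$\operatorname{size}(h)>k-\tfrac12\quad\text{or}\quad\operatorname{err}(h)\ge1-\epsilon .$$

The proof is in Appendix A.1. The example is planar and has one common label and $k-1$ rare ones, as in disease screening. It shows that Theorem 3.7 of TNS cannot be extended to log-concave domains, even with a different rule for choosing the linear predictor.

### 3.2 Generalization by Voting

For $0<\eta\le1/2$, set $K_\eta=10\log_2(2/\eta)$ and $\kappa=\eta/(K_\eta+1)$.

**Theorem 3.2 (Voting inequality).** *Let $P$ be log-concave, and let $q$ be a finite convex combination of indicators of halfspaces, each of measure at least $1-\gamma\ge3/4$. Then:*

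*(a) $P(q\ge1/42)\ge1-\gamma$.*

*(b) For $0<\eta<1/2$, $\ \int\min\{1,\ (q-\kappa)_+/(1-2\eta)\}\,dP\ge1-\gamma$.*

The proof is in Appendix A.2. The identity $P(q)\ge1-\gamma$ is trivial. The content of the theorem is that points with few votes can be dropped at no cost in coverage, which makes the guarantee insensitive to small changes in $q$.

Take any deterministic base learner that maps a sequence of domains to a linear predictor passing all of them. Run it on every subsequence $T$ of the training domains to obtain $h^T$, and define
$$q_y=2^{-m}\sum_Th^T_y,\qquad f^{\rm hard}_y=\mathbf 1[q_y\ge1/45],\qquad f^\eta_y=\min\Big\{1,\frac{(q_y-\kappa/2)_+}{1-2\eta}\Big\}.$$
Call the base learner *size-minimizing* if, among the linear predictors that pass its input domains, it minimizes the average set size on those domains to within $1/m$. This is the problem that SET-COVER, the method of TNS, relaxes.

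**Theorem 3.3.** *Let $D$ be a distribution on log-concave domains with a benchmark $h^*$. Let $0<\eta\le1/4$ and $R_\eta=kd\log^2(1/\eta)/(\eta^2m)$. Then*
$$\mathbb E\operatorname{err}(f^{\rm hard})=O(kd/m),\qquad \mathbb E\operatorname{err}(f^\eta)=O(R_\eta).$$
*If the base learner is size-minimizing, then also*
$$\mathbb E\operatorname{size}(f^{\rm hard})\le50\operatorname{size}(h^*)+O(kd/m),\qquad \mathbb E\operatorname{size}(f^\eta)\le\frac{\operatorname{size}(h^*)}{1-2\eta}+O(R_\eta).$$

The proof is in Appendix A.3. The hard vote is deterministic, while the randomized vote has nearly optimal size. These are statistical guarantees, and we make no claim about running time.

### 3.3 Lifting the Restriction on the Domains

**Theorem 3.4.** *There is $s_0=s_0(\gamma)$ such that the following holds for $d\ge4$, $0<\epsilon\le1/4$ and $s_0\le s\le k/300$.*

| Class-conditionals allowed in $\mathcal E$ | $m_{\mathcal E}(\epsilon,s)$ |
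|---|---|
| Spherical Gaussians | $\Theta(kd/\epsilon)$ |
| Log-concave | $\Theta(kd/\epsilon)$ |
| Mixtures of two log-concave distributions | $\Theta\big(\frac{kd}{\epsilon}\cdot\frac{\log k}{\log s}\big)$ |
| Arbitrary | $\Theta\big(\frac{kd}{\epsilon}\cdot\frac{\log k}{\log s}\big)$ |

*The lower bounds hold even when all labels are equally likely in every domain.*

The lower bounds are proved in Appendix A.4 and the upper bounds in Appendix A.5. The upper bound for the last two rows uses randomized predictors.

The first row shows that, in this range, no learner can beat $kd/\epsilon$ under the assumption of TNS. To compare the rows, take $m=\rho kd/\epsilon$, with $\rho$ between a large constant and a small multiple of $\log k$. Log-concave domains then allow sets of constant size. With two components, the best worst-case size is $k^{\Theta(1/\rho)}$.

## A Proofs

A log-concave measure is either a point mass or has a density on the affine hull of its support (Borell, 1975). We also use three standard facts about halfspaces $g\subseteq\mathbb R^d$ (see Anthony and Bartlett, 1999).

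- **(F1)** For fixed points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, $\ \mathbb E\sup_g\sum_i\sigma_ig(x_i)=O(\sqrt{dn})$.
- **(F2)** Halfspaces induce at most $(en/(d+1))^{d+1}$ labelings of $n\ge d+1$ points.
- **(F3)** Let $\hat\mu$ be the empirical measure of $u\ge d+1$ independent draws from $\mu$. With probability at least $0.99$, every $g$ satisfies $\mu(g)\le2\hat\mu(g)+O(d\log(eu/d)/u)$.

### A.1 Proof of Theorem 3.1

It suffices to work in a plane, since halfspaces of $\mathbb R^d$ restrict to halfspaces of that plane.

**A base distribution.** Let $P_0$, with density $p_0$, be the standard Gaussian conditioned on the half-strip $[-1,1]\times[-a,\infty)$. Choose $a$ so that the box $[-1,1]\times[-a,a]$ has $P_0$-measure $2\gamma$. Put $n_\theta=(\cos\theta,\sin\theta)$ and $H_\theta=\{x:\langle x,n_\theta\rangle\ge0\}$.

Every $H_\theta$ contains exactly half the mass of the box. Hence $P_0(H_\theta)\le1-\gamma$, with equality on an open interval $J\subset(0,\pi)$ around $\pi/2$. For $\theta\in[\pi,2\pi]$, the halfplane contains at most half of the remaining mass, so $P_0(H_\theta)\le1/2$.

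**Perturbations.** Choose integers $Q,L$ with $m/L+1/Q\le\epsilon^2$. Take disjoint open intervals $W_i\subset J$, indexed by $i\in[Q]^L$, and points $\theta_i\in W_i$. Let $\beta_i$ be a smooth function on the circle, supported in $W_i$, with $\beta_i(\theta_i)=2$. For $S\subseteq[Q]^L$ define
$$\psi_S(\theta)=-\sin\theta+\sum_{i\in S}\big(\beta_i(\theta)-\beta_i(\theta-\pi)\big).$$
Note that $\psi_S(\theta-\pi)=-\psi_S(\theta)$.

Let $\chi$ be a smooth radial function supported in an annulus inside the box, where $p_0$ is radial. Normalize it so that $\int\chi(r)p_0(r)r\,dr=1$. In polar coordinates $(r,\varphi)$, let $P_S$ have density
$$p_0\cdot\Big(1+\tfrac\xi2\,\chi(r)\,\psi_S'(\varphi-\pi/2)\Big).$$
The Hessian of $\log p_0$ is $-I$, so for small $\xi>0$ all the finitely many $P_S$ are log-concave probability measures. Integrating over $\varphi\in[\theta-\pi/2,\theta+\pi/2]$ gives
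$$P_S(H_\theta)=P_0(H_\theta)+\xi\psi_S(\theta).$$
For small $\xi$, this exceeds $1-\gamma$ at each $\theta_i$ with $i\in S$. It is strictly below $1-\gamma$ on the compact complement of $\bigcup_{i\in S}W_i$.

Translating a halfplane by $r$ changes its $P_S$-measure by $O(r)$. Hence there is a small disc $Z$, of radius $r_0$ and centered at the origin, such that for all $S$:

1. If $i\in S$, then $\{x:\langle x,n_{\theta_i}\rangle\ge2r_0\}$ has $P_S$-measure at least $1-\gamma$.
2. A halfplane that does not contain $Z$ and has $P_S$-measure at least $1-\gamma$ has its normal angle in $\bigcup_{i\in S}W_i$.

**The domains.** Draw a secret $w$ uniformly from $[Q]^L$. Each domain draws $\ell$ uniformly from $[L]$. Label 1 has probability $1-\epsilon/k$ and is uniform on $Z$. The other labels share the remaining probability and have conditional $P_S$, where $S=\{i:i_\ell=w_\ell\}$.

The benchmark uses the whole space for label 1, and the halfplane in item 1 with $i=w$ for the other labels. That halfplane misses $Z$, so the size is at most $1+\epsilon$.

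Suppose that the learner's halfplanes contain $Z$ for all $y\ge2$. Then it either passes no domain or has size at least $(1-\epsilon/k)(k-\gamma)>k-1/2$.

Otherwise, take the first such halfplane that does not contain $Z$. If its normal angle lies in no $W_i$, no domain is passed. If it lies in $W_i$, then by item 2 only domains with $i_\ell=w_\ell$ are passed. The training data reveal at most $m$ digits of $w$, and the others remain uniform. So this case contributes at most $m/L+1/Q\le\epsilon^2$ to the expected fraction of domains passed.

By Markov's inequality, the probability that this case occurs and more than an $\epsilon$ fraction is passed is at most $\epsilon$. The same bound therefore holds for some fixed $w$. ∎

### A.2 Proof of Theorem 3.2

Put $p=1-\gamma$, and call a halfspace *heavy* if its $P$-measure is at least $p$.

**Lemma A.1.** *Let $P$ be log-concave, let $A$ satisfy $P(A)>\gamma$, let $0<\eta\le1/2$, and put $K=K_\eta$. There are $\Delta\ge P(A)-\gamma$ and $W\subseteq A$ such that $P(W)\le(K+1)\Delta$, and $P(g\cap W)\ge(1-\eta)\Delta$ for every heavy halfspace $g$.*

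*Proof.* If $P$ is a point mass, take $W=A$ and $\Delta=1$. Otherwise, restrict to the affine hull of the support, where $P$ has a density. Define
$$\Delta=\min_{g\text{ heavy}}P(g\cap A)\ \ge\ P(A)-\gamma>0.$$
The minimum is attained, because $P(g)$ and $P(g\cap A)$ are continuous in the unit normal and the offset in $[-\infty,\infty]$. Sliding a minimizer inward, we may take it to be $\{\ell\ge0\}$, with $\ell$ affine and $P(\ell\ge0)=p$. Then
$$P(\{\ell<0\}\setminus A)=\gamma-(P(A)-\Delta)<\Delta.\tag{1}$$

If $K\Delta\ge\gamma$, then $W=A$ works. Otherwise, choose $b>0$ with $P(\ell\ge-b)=p+K\Delta$, and set $W=A\cap\{\ell\ge-b\}$. Then $P(W)\le(K+1)\Delta$.

Suppose that a heavy $g$ has $P(g\cap W)<(1-\eta)\Delta$. The functions
$$F(t)=P(g\cap\{\ell<t\}),\qquad G(t)=P(\ell\ge t)$$
are log-concave in $t$, because $P$ is log-concave and $g$ is convex. The definition of $\Delta$ and (1) give, respectively,
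$$F(-b)>\eta\Delta,\qquad F(0)-F(-b)<(2-\eta)\Delta.$$
Write $\delta=F(0)\in(0,\gamma]$, $\ z=\Delta/\delta$ and $\lambda=2\log_2(2/\eta)=K/5$. Then
$$F(-b)/\delta\ \ge\ \max\{\eta z,\ 1-(2-\eta)z\}\ \ge\ (\eta/2)^{2z}=2^{-\lambda z}.$$
The second inequality is immediate for $z\ge1/2$. For $z\le1/2$, it says that a convex function lies below its chord.

Set $t=b/(\lambda z)$ and extrapolate both log-concave functions from the interval $[-b,0]$:
$$F(t)\le\delta\Big(\frac{\delta}{F(-b)}\Big)^{t/b}\le2\delta,\qquad G(t)\le p\Big(1+\frac{K\Delta}{p}\Big)^{-t/b}\le p\,2^{-5\delta/p}.$$
The last step uses $1+v\ge2^v$ for $v=K\Delta/p\in[0,1]$. With $x=\delta/p\in(0,1/3]$, we obtain
$$P(g)\le F(t)+G(t)\le p\,(2x+2^{-5x}).$$
The function $2x+2^{-5x}$ is convex, equals 1 at $x=0$, and is below $0.99$ at $x=1/3$. Thus $P(g)<p$, a contradiction. ∎

*Proof of (a).* Suppose that $A=\{q<1/42\}$ has measure greater than $\gamma$. Apply Lemma A.1 with $\eta=1/2$, so that $K=20$. Averaging over the halfspaces in $q$ gives
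$$\Delta/2\le\int_Wq\,dP<21\Delta/42,$$
a contradiction.

*Proof of (b).* Let $\phi$ be the integrand, and suppose that $P(\phi)<p$. Then $A=\{\phi<1\}$ has measure greater than $\gamma$, so the lemma applies. Moreover,
$$\int_A\phi\,dP<p-P(A^c)=P(A)-\gamma\le\Delta.$$
On $A$ we have $q\le(1-2\eta)\phi+\kappa$. Therefore
$$(1-\eta)\Delta\le\int_Wq\,dP<(1-2\eta)\Delta+\kappa(K+1)\Delta=(1-\eta)\Delta,$$
again a contradiction. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.2.** *Let $D$ have a benchmark $h^*$. Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, and let $r>0$ and $a,c\ge0$. Assume:*

*(i) $P(\psi(q-r))\ge1-\gamma$ whenever $P$ is a class-conditional arising under $D$ and $q$ is an average of halfspaces that are heavy for $P$.*

*(ii) $\psi(t+r)\le at+c$ for $t\in[0,1]$.*

*Then the bagged predictor $f_y=\psi(q_y)$ has $\mathbb E\operatorname{err}(f)=O(kd/(r^2m))$. If the base learner is size-minimizing, then*
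$$\mathbb E\operatorname{size}(f)\le a\big(\operatorname{size}(h^*)+1/m\big)+ck+O\big(kd/(r^2m)\big).$$

*Proof.* Fix $n=m+1$ domains $e_1,\dots,e_n$, and let $T$ be a uniformly random subsequence. Put
$$q^+_{i,y}=\mathbb E[h^T_y\mid i\in T],\qquad q^-_{i,y}=\mathbb E[h^T_y\mid i\notin T].$$
The learner trained without $e_i$ returns $\psi(q^-_{i,y})$. Call the pair $(i,y)$ *unstable* if $\sup_x|q^+_{i,y}(x)-q^-_{i,y}(x)|>r$.

Fix $y$, and let $I$ be the set of unstable indices. For $i\in I$, choose a point $x_i$ and a sign $v_i$ with $v_i(q^+_{i,y}-q^-_{i,y})(x_i)>r$. Let $\sigma_i=1$ if $i\in T$ and $\sigma_i=-1$ otherwise. By (F1),
$$\frac{r|I|}2\le\mathbb E\sum_{i\in I}v_i\sigma_ih^T_y(x_i)=O\big(\sqrt{d|I|}\big).$$
So $|I|=O(d/r^2)$, and there are $O(kd/r^2)$ unstable pairs in total.

For a stable pair,
$$\psi(q^+_{i,y}-r)\le\psi(q^-_{i,y})\le a\,q^+_{i,y}+c.$$
Every halfspace averaged in $q^+_{i,y}$ is heavy for $P_{e_i,y}$. By (i), the leave-one-out predictor therefore passes all but $O(kd/r^2)$ of the $n$ domains. Exchangeability gives the error bound.

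Let $\operatorname{size}_i$ denote set size on $e_i$. Since $h^*$ passes every input of the base learner almost surely,
$$\sum_i\operatorname{size}_i(q_i^+)=2\,\mathbb E\sum_{i\in T}\operatorname{size}_i(h^T)\le2\,\mathbb E\sum_{i\in T}\Big(\operatorname{size}_i(h^*)+\frac1m\Big)=\sum_i\Big(\operatorname{size}_i(h^*)+\frac1m\Big).$$
Each unstable pair adds at most 1 to the total leave-one-out size. Dividing by $n$ and taking expectations completes the proof. ∎

For $f^{\rm hard}$, apply the lemma with $r=1/630$, $a=50$ and $c=0$. Condition (i) is Theorem 3.2(a), since $1/45+r=1/42$. Condition (ii) holds since $1/45-r>1/50$.

For $f^\eta$, take $r=\kappa/2$, $a=1/(1-2\eta)$ and $c=0$, and use Theorem 3.2(b). ∎

### A.4 Proof of Theorem 3.4: Lower Bounds

Put $B=\lfloor d/2\rfloor-1\ge d/5$ and $Q=\lceil128s\rceil$. We give two constructions, each with a parameter $L$ and with $N=Q^L\le k/2$:

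- Construction I has $L=1$.
- Construction II has $L=\lfloor\log(\gamma k/8)/(4\log Q)\rfloor$, and is used only if $L\ge1$.

We show that in each, $m\le kBL/(128\epsilon)$ domains do not suffice.

**Geometry.** Take orthogonal coordinate planes numbered $0,\dots,B$. Call $N$ of the labels *anchors*, and index them by $[Q]^L$. The other $k-N\ge k/2$ labels are *ordinary*. Give each ordinary label $y$ its own point $c_y$ on the unit circle of plane 0.

Each plane $j\ge1$ contains sets $E_{j,i}$, for $i\in[Q]^L$.

- In Construction I, they are distinct points of the unit circle.
- In Construction II, take a regular $2N$-gon inscribed in the unit circle. Its even vertices span an $N$-gon $C_j$, and the $E_{j,i}$ are the $N$ remaining triangles.

In Construction II, $C_{j,S}=C_j\cup\bigcup_{i\in S}E_{j,i}$ is convex for every $S$. Writing $|\cdot|$ for area,
$$M:=\frac{|C_j|}{|E_{j,i}|}=\frac{N\cos(\pi/N)}{1-\cos(\pi/N)}\le N^3,\qquad\text{so}\qquad QM\le N^4\le\gamma k/8.\tag{2}$$

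The halfspace $\{x:\sum_j\langle u_j,x_j\rangle\ge1\}$ restricts to independently chosen halfplanes in the different planes. Up to boundaries, it can therefore cut off any one set $E_{j,i}$ in each plane $j\ge1$, together with any one point $c_y$ or none, and nothing else.

**The domains.** Draw independent uniform secrets $w_{y,j}\in[Q]^L$ for ordinary $y$ and $j\in[B]$. All labels have probability $1/k$. Write $U(\cdot)$ for the uniform distribution on a set.

Each domain draws $j$ uniformly from $[B]$. Anchor $i$ has conditional $U(E_{j,i})$. An ordinary label $y$ has the *default* conditional
$$\text{I: }\ \delta_{c_y},\qquad\qquad\text{II: }\ (1-\gamma/2)\,\delta_{c_y}+(\gamma/2)\,U(C_j).$$

With probability $2\epsilon$, the domain also draws an ordinary $y$ and an index $\ell\in[L]$ uniformly. We then call it the *probe* $(y,j,\ell)$. With $S=\{i:i_\ell=(w_{y,j})_\ell\}$, the conditional of $y$ is replaced by
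$$\text{I: }\ U(E_{j,w_{y,j}}),\qquad\qquad\text{II: }\ (1-\omega)\,\delta_{c_y}+\omega\,U(C_{j,S}).$$
Here $a=|E_{j,i}|/|C_{j,S}|$, which is the same for all probes, and $\omega=\gamma/(1-a/2)$.

**The benchmark.** For anchor $i$, cut off $\bigcup_jE_{j,i}$. For ordinary $y$, cut off $c_y$ and $\bigcup_jE_{j,w_{y,j}}$. Every recall is strictly above $1-\gamma$, because $\omega(1-a)<\gamma$.

Each of these halfspaces receives $\mu$-mass at most $1/k$ from anchors, at most $1/k$ from $c_y$, and at most $2\epsilon/k$ from the rest of the probe conditionals. So the benchmark has size at most $5/2$.

**The cost of passing a probe.** Let $\bar f_y(E)$ be the average of $f_y$ over $E$, and define
$$z_{y,j}=\sum_i\bar f_y(E_{j,i})+\frac{\gamma k}8\,\bar f_y(C_j).$$
Here and below, terms with $C_j$ are omitted in Construction I.

The anchors give each $U(E_{j,i})$ weight $1/(kB)$ in $\mu$. At least $k/4$ labels have their default conditional in every domain, so each $U(C_j)$ has weight at least $\gamma/(8B)$. Hence $\operatorname{size}(f)\le s$ implies
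$$\sum_{y,j}z_{y,j}\le kBs.\tag{3}$$

In Construction II, passing a probe requires $\bar f_y(C_{j,S})\ge1-\gamma/\omega=a/2$. So in both constructions, passing the probe $(y,j,\ell)$ when $(w_{y,j})_\ell=v$ requires
$$\sum_{i:\,i_\ell=v}\bar f_y(E_{j,i})+M\bar f_y(C_j)\ge\tfrac12.$$
Summing over $v$ and using (2), we see that at most $2z_{y,j}$ of the $Q$ values of $v$ satisfy this condition.

**Counting.** Condition on the training data and on the learner's randomness. This determines $f$ and whether (3) holds, while the digit of each unseen probe remains uniform. If (3) holds, the expected number of unseen probes passed is at most $2LkBs/Q\le kBL/64$. The expected number of probes seen in training is at most $2\epsilon m\le kBL/64$.

There are at least $kBL/2$ probes, all equally likely, and $\operatorname{err}(f)\le\epsilon$ requires passing half of them. By Markov's inequality, this happens together with (3) with probability at most $1/8$. So for some fixed choice of secrets, the learner succeeds with probability at most $1/8$.

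**Smoothing.** Convolve all class-conditionals with $N(0,\sigma^2I)$. There are finitely many secrets and domains, and the boundaries of the benchmark's halfspaces can be taken to carry no mass. So for small $\sigma$ the benchmark remains valid and has size at most 3.

A predictor $f$ has the same recalls and size on the smoothed domains as $f*N(0,\sigma^2I)$ has on the original ones. Our bound covers all $[0,1]$-valued predictors, so it transfers to the smoothed domains. Construction I now consists of spherical Gaussians with a common covariance. Construction II consists of mixtures of two log-concave densities.

Construction I gives $\Omega(kd/\epsilon)$ in every row. For $s\ge s_0(\gamma)$, the value of $L$ in Construction II satisfies $\max\{1,L\}=\Omega(\log k/\log s)$. Taking the better construction gives the last two rows. ∎

### A.5 Proof of Theorem 3.4: Upper Bounds

The first two rows follow from Theorem 3.3 and Markov's inequality.

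For arbitrary domains, put $\Lambda=\log k/\log s\ge1$. We use four independent blocks of $n=\lceil Ckd\Lambda/\epsilon\rceil$ domains, where $C$ is a large absolute constant.

**Step 1: a coarse predictor.** If $n\ge k^3d$, apply Lemma A.2 to the first block with a size-minimizing base learner and
$$\psi(t)=\min\{1,(t+1/k)_+\},\qquad r=1/k,\qquad a=1,\qquad c=2/k.$$
Condition (i) holds for every $P$, since $\psi(q-r)=q$. Call the resulting predictor $f^0$. If $n<k^3d$, set $f^0=0$. In both cases,
$$\mathbb E\operatorname{err}(f^0)=O(k^3d/n),\qquad\mathbb E\operatorname{size}(f^0)=O(1).$$

**Step 2: a finite list.** Draw one feature vector from each of $u=\lceil kd\Lambda\rceil$ domains of the second block. These are independent draws from $\mu$; call their empirical measure $\hat\mu$. From each domain of the third block that $f^0$ fails, draw $k$ points from each class-conditional. Let $V$ be the collection of all points drawn, so that $\mathbb E|V|=O(k^5d)$.

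Each labeling $\sigma:V\to\{\pm1\}$ by a halfspace has a *canonical* halfspace $\{x:\langle w,(x,1)\rangle\ge0\}$. Here $w$ is the shortest vector with $\sigma(x)\langle w,(x,1)\rangle\ge1$ on $V$. By the optimality conditions and Carathéodory's theorem, there are at most $d+1$ points such that deleting any of the others leaves $w$ unchanged.

Let $\mathcal G$ be the set of $k$-tuples $g$ of canonical halfspaces with $\sum_y\hat\mu(g_y)\le300$. Let $g^*$ be the tuple of canonical halfspaces for the labelings induced by $h^*$.

Say that $g$ *nearly passes* $e$ if $f^0$ passes $e$, or if $P_{e,y}(g_y)\ge1-\gamma-1/k$ for all $y$. Let $\beta$ be the probability that $g^*$ does not nearly pass a fresh domain. We claim that
$$\mathbb E\beta\le\frac{2k(d+1)}{n+1}.\tag{4}$$

To see this, fix $f^0$ and $\hat\mu$, add a fresh domain to the third block, and sample from it by the same rule. For each $y$, all but $d+1$ of these $n+1$ domains can be individually deleted without changing the canonical halfspace. By exchangeability, some $g^*_y$ disagrees with $h^*_y$ on a point of the fresh domain with probability at most $k(d+1)/(n+1)$.

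If $g^*$ does not nearly pass that domain, then $f^0$ fails it and $P_{e,y}(h^*_y\setminus g^*_y)>1/k$ for some $y$. The $k$ points drawn from $P_{e,y}$ then reveal a disagreement with probability at least $1/2$. This proves (4).

By Markov's inequality, (F2) and (F3), the following hold together with probability at least $0.95$:

- $\operatorname{size}(f^0)=O(1)$;
- $g^*\in\mathcal G$ and $\beta=O(kd/n)$;
- $\log|\mathcal G|=O(kd\log k)$;
- every $g\in\mathcal G$ has size at most $600+O(kd\log(k)/u)=O(\log s)$.

Condition on this event.

**Step 3: weighted majority.** Put $\rho=\sqrt s\ge4$. Give each $g\in\mathcal G$ weight 1, and process the fourth block $e_1,\dots,e_n$ in order. After seeing $e_t$, divide by $\rho$ the weight of every $g$ that does not nearly pass it. Let $\nu_t$ be the normalized weights before $e_t$, and define
$$f^t_y=\min\Big\{1,\ f^0_y+\rho\,\mathbb E_{g\sim\nu_t}g_y+\frac1{\gamma k}\Big\}.$$
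Then $\operatorname{size}(f^t)\le O(\sqrt s\log s)+1/\gamma\le s$ for $s\ge s_0(\gamma)$.

We claim that $f^t$ passes $e_t$ if the tuples that nearly pass $e_t$ have $\nu_t$-weight at least $1/\rho$. This is clear if $f^0$ passes $e_t$. Otherwise, let $\bar g$ be the weighted average of those tuples. It satisfies $\bar g_y\le\rho\,\mathbb E_{\nu_t}g_y$ and has recall at least $1-\gamma-1/k$. So the miss probability of $f^t_y$ is at most
$$\Big(1-\frac1{\gamma k}\Big)\Big(\gamma+\frac1k\Big)<\gamma,$$
as claimed.

Consequently, each round on which $f^t$ fails multiplies the total weight by at most $2/\rho$. Suppose that there are $M$ such rounds, and that $g^*$ is penalized $M^*$ times. Then $\rho^{-M^*}\le|\mathcal G|(2/\rho)^M$, which gives
$$M\le\frac{4\log|\mathcal G|}{\log s}+2M^*.$$
Since $\mathbb EM^*=n\beta=O(kd)$ and $f^t$ is independent of $e_t$,
$$\frac1n\sum_t\mathbb E\operatorname{err}(f^t)=\frac{\mathbb EM}{n}=O(kd\Lambda/n).$$
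Return $f^t$ for a uniformly random $t$. For large $C$, Markov's inequality shows that its error exceeds $\epsilon$ with conditional probability at most $0.01$. The overall success probability is therefore greater than $2/3$. ∎
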